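\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,parskip}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{ex}{Example}
\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\fM}{{\mathfrak M}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cU}{{\mathcal U}}

\begin{document}
\title{\LARGE\bf Relaxed Schr\"odinger bridges and a product identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Georgiou, Pavon and Tannenbaum showed that maximum entropy routing with
a penalized terminal distribution is solved by a generalized Schr\"odinger
system. We give a short proof. Multiplying the candidate path distribution by
its own terminal marginal exhibits the excess cost of every competitor as a sum
of two relative entropies, which gives optimality and uniqueness at once. No
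positivity assumption on the transition weights is needed, and the competitors
need not be Markovian. We also reprove that the system is uniquely solvable and
that its iteration has Hilbert contraction ratio below $1/2$, using the
arithmetic--geometric mean inequality in place of Birkhoff's theorem.
\end{abstract}

\section{Introduction}
After a severe storm, a power utility has a few hours to move repair crews from
its depots to the damaged substations. Some roads will turn out to be blocked,
so it is prudent to spread the crews over many routes. The number of crews
wanted at each site is only an estimate, so a modest deviation from it is a
fair price for a safer plan. Chen, Georgiou, Pavon and Tannenbaum \cite{CGPT}
modelled tasks of this kind by a {\em relaxed Schr\"odinger bridge}, in which
the terminal constraint of \cite{CGPT1} becomes a relative entropy penalty.
Their main result \cite[Theorem~1]{CGPT} constructs the unique optimal plan
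from a solution of a {\em generalized Schr\"odinger system}. Two companion
results \cite[Theorems~9 and~11]{CGPT} assert that a natural iteration has
Hilbert contraction ratio less than $1/2$ and that the system has exactly one
solution.

In this paper, we give a simpler proof of the main result, followed by
self-contained proofs of the two companions. The argument in \cite{CGPT} splits
the entropy of a Markovian competitor over the time steps and passes through
two auxiliary cost functions, with a computation taken from \cite{PT}. A second
route, also indicated in \cite{CGPT}, conditions on the endpoints to reach a
static problem, to which the convex duality of Chizat, Peyr\'e, Schmitzer and
Vialard \cite{CPSV} applies. Closest to our proof is that of Garg, Zhang and
Zhou \cite[Theorem~4]{GZZ}, who work in the harder setting of diffusions (see
\cite{MTX} for other penalties). They bound the path cost from below by a
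change of measure, bound the result from below over terminal laws, and then
check that the candidate attains both bounds.

Here we never treat the two terms of the cost separately. We put them under one
logarithm and substitute a single pointwise identity, equation \eqref{key}
below. This removes the decomposition in time, the static reduction, the dual
problem and the intermediate minimization. Nothing is differentiated, so
vanishing weights cause no difficulty. The resulting formula is of a familiar
type. It is a penalized form of Csisz\'ar's Pythagorean identity \cite{Csi}, it
can be viewed as a case of the three-point identity for Bregman divergences
\cite{CT}, and its two terms correspond to the slack in the two bounds of
\cite{GZZ}. Our contribution is the direct derivation.

The paper proceeds as follows. Section~\ref{sec:problem} recalls the problem,
and Section~\ref{sec:main} contains the entire proof of the main result. In
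Section~\ref{sec:hilbert}, we prove the one fact about Hilbert's metric needed
for the companion results, which occupy Section~\ref{sec:system}.
Section~\ref{sec:algo} treats the algorithm, weighted penalties and sparse
networks.

\section{Relaxed Schr\"odinger bridges}\label{sec:problem}
Let $\cX=\{1,\dots,n\}$ be the nodes of a directed graph and let $N\ge1$. For
$0\le t<N$, a nonnegative matrix $M(t)=[m_{ij}(t)]$ assigns weights to the
links, with weight zero where there is no link. Given a positive function
$\mu_0$ on $\cX$, the {\em prior} weight of a path
$x=(x_0,\dots,x_N)\in\cX^{N+1}$ is
\[
\fM(x)=\mu_0(x_0)\,m_{x_0x_1}(0)\cdots m_{x_{N-1}x_N}(N-1).
\]
No normalization is imposed. For a probability distribution $P$ and a
nonnegative measure $Q$ on a finite set, put
\[
\D(P\|Q)=\sum_{x:\,P(x)>0}P(x)\log\frac{P(x)}{Q(x)}\in(-\infty,+\infty],
\]
a term with zero denominator being $+\infty$. If $Q$ is also a probability
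distribution, then $\D(P\|Q)\ge0$, with equality only for $P=Q$. This is Gibbs'
inequality, obtained by applying $\log s\le s-1$ to $s=Q(x)/P(x)$.

Fix probability distributions $\nu_0,\nu_N$ on $\cX$. Let $\cP(\nu_0)$ consist
of all probability distributions $P$ on $\cX^{N+1}$ under which $x_0$ has law
$\nu_0$, and write $p_N$ for the law of $x_N$ under $P$.

\begin{problem}\label{prob}
Minimize $J(P):=\D(P\|\fM)+\D(p_N\|\nu_N)$ over $P\in\cP(\nu_0)$.
\end{problem}

In \cite{CGPT}, only Markovian $P$ compete. The minimizer below is Markovian,
so it is the unique solution of that version too.

\section{Main result}\label{sec:main}
The following contains \cite[Theorem~1]{CGPT}, without the assumption made
there that the product of the matrices $M(t)$ is positive.

\begin{thm}\label{thm:main}
Let $\varphi,\hat\varphi:\{0,\dots,N\}\times\cX\to[0,\infty)$ satisfy
\begin{subequations}\label{sys}
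\begin{align}
\varphi(t,i)&=\textstyle\sum_j m_{ij}(t)\varphi(t+1,j),\quad 0\le t<N,
  \label{sysa}\\
\hat\varphi(t+1,j)&=\textstyle\sum_i m_{ij}(t)\hat\varphi(t,i),\quad 0\le t<N,
  \label{sysb}\\
\varphi(0,i)\hat\varphi(0,i)&=\nu_0(i),\label{sysc}\\
\varphi(N,j)^2\hat\varphi(N,j)&=\nu_N(j).\label{sysd}
\end{align}
\end{subequations}
When $\varphi(t,i)>0$, set
\begin{equation}\label{pi}
\pi^*_{ij}(t)=m_{ij}(t)\frac{\varphi(t+1,j)}{\varphi(t,i)};
\end{equation}
otherwise let $\pi^*_{i\,\cdot}(t)$ be any probability vector. Then the
$\pi^*_{ij}(t)$ are transition probabilities, and
\[
P^*(x)=\nu_0(x_0)\,\pi^*_{x_0x_1}(0)\cdots\pi^*_{x_{N-1}x_N}(N-1)
\]
is the unique solution of Problem~\ref{prob}.
\end{thm}

\begin{IEEEproof}
By \eqref{sysa}, the rows of $\pi^*(t)$ sum to one, and the relation
$\varphi(t,i)\pi^*_{ij}(t)=m_{ij}(t)\varphi(t+1,j)$ holds even when
$\varphi(t,i)=0$, both sides then being zero. Insert \eqref{sysc} in $P^*$ and
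use this relation for $t=0,\dots,N-1$:
\begin{equation}\label{prod}
P^*(x)=\hat\varphi(0,x_0)\,m_{x_0x_1}(0)\cdots m_{x_{N-1}x_N}(N-1)\,
\varphi(N,x_N).
\end{equation}
Summing over $x_0,\dots,x_{N-1}$ with \eqref{sysb} gives the terminal marginal
$p_N^*(x_N)=\hat\varphi(N,x_N)\varphi(N,x_N)$. Multiply \eqref{prod} by this
and use \eqref{sysd}. With $h(i):=\hat\varphi(0,i)/\mu_0(i)$, we get
\begin{equation}\label{key}
\boxed{\;P^*(x)\,p_N^*(x_N)=h(x_0)\,\fM(x)\,\nu_N(x_N).\;}
\end{equation}
Let $P\in\cP(\nu_0)$. If $P(x)>0$, then $h(x_0)>0$ by \eqref{sysc}, so
\eqref{key} can be substituted in the denominator below:
\begin{align}
J(P)&=\sum_{x:\,P(x)>0}P(x)\log\frac{P(x)\,p_N(x_N)}{\fM(x)\,\nu_N(x_N)}
\nonumber\\
&=\D(P\|P^*)+\D(p_N\|p_N^*)+\sum_{i:\,\nu_0(i)>0}\nu_0(i)\log h(i).\label{gap}
\end{align}
This holds in $(-\infty,+\infty]$. The last sum is finite and independent of
$P$. The two relative entropies are nonnegative, and both vanish if and only if
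$P=P^*$.
\end{IEEEproof}

Formula \eqref{gap} also gives the optimal value and the exact excess cost of
any plan. By \eqref{prod}, the arbitrary rows of $\pi^*(t)$ have no effect on
$P^*$. We turn next to the solvability of \eqref{sys}.

\section{Background: Hilbert's metric and positive matrices}\label{sec:hilbert}
From now on, inequalities, quotients, powers and logarithms of vectors are
taken componentwise, and ``positive'' means that every entry is positive.
Hilbert's projective distance between positive vectors is
\[
d_H(y,z)=\log\frac{\max_i z_i/y_i}{\min_i z_i/y_i}.
\]
It is unchanged when either vector is rescaled. The {\em contraction ratio} of
a map is its least Lipschitz constant for $d_H$.

Birkhoff \cite{Bir} showed that a positive matrix has contraction ratio
$\tanh(\Delta/4)$, where $\Delta$ is the $d_H$-diameter of the image of the
positive orthant; see \cite{Bus,CF} for other proofs. This theorem underlies
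the treatment of matrix scaling in \cite{FL} and of Schr\"odinger systems in
\cite{GP,CGPT}. For our purposes any constant below one will do. Cruder
constants are well known, such as $1-e^{-\Delta}$ in \cite{Via}. The following
one comes from a minorization in the manner of Doeblin.

\begin{lemma}\label{lem}
Let $A=[a_{ij}]$ be a positive matrix and
$\theta=(\min a_{ij}/\max a_{ij})^2\in(0,1]$. If $u\ge0$, $u\ne0$ and
$\alpha u\le v\le\beta u$ with $\alpha>0$, then
\[
d_H(Au,Av)\le(1-\theta)\log(\beta/\alpha).
\]
\end{lemma}

\begin{IEEEproof}
Rescale $v$ so that $\alpha=1$, and put $r_i=(Av)_i/(Au)_i\in[1,\beta]$. For
$w\ge0$, every entry of $Aw$ is at least $\sqrt\theta$ times every other. Apply
this to the numerator and the denominator of $r_k-1=(A(v-u))_k/(Au)_k$ to get
$r_k-1\ge\theta(r_i-1)$ for all $i,k$. By the weighted arithmetic--geometric
mean inequality,
\[
r_k\ge(1-\theta)+\theta r_i\ge r_i^{\theta}.
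\]
Hence $r_i/r_k\le r_i^{1-\theta}\le\beta^{1-\theta}$.
\end{IEEEproof}

\section{Solving the generalized Schr\"odinger system}\label{sec:system}
Let $G=[g_{ij}]=M(0)M(1)\cdots M(N-1)$.\footnote{The factors are printed in the
opposite order in \cite{CGPT}, which is immaterial for constant $M(t)$. In
general, solvability requires the order used here. For $N=2$,
$M(0)=\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$ and
$M(1)=M(0)^T$, the matrix $M(1)M(0)$ is positive, but \eqref{sysa} forces
$\varphi(0,2)=0$, contradicting \eqref{sysc} if $\nu_0(2)>0$.} In vector
notation, \eqref{sysa} and \eqref{sysb} give $\varphi(0)=G\varphi(N)$ and
$\hat\varphi(N)=G^T\hat\varphi(0)$. In this section $G$ is positive, while
$\nu_0$ and $\nu_N$ may have zero entries. For positive $z$, define
\[
\cU(z)=\frac{\nu_0}{G\sqrt{\nu_N/z}},\qquad \cC(z)=G^T\cU(z).
\]
Both the denominator and $\cC(z)$ are positive vectors, and $\cC$ is the map
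iterated in \cite{CGPT}. The square root and the matrices preserve order, and
the two divisions each reverse it. Therefore, for scalars $a,b>0$,
\begin{equation}\label{order}
ay\le z\le by\quad\Longrightarrow\quad
\sqrt a\,\cU(y)\le\cU(z)\le\sqrt b\,\cU(y)\quad\Longrightarrow\quad
\sqrt a\,\cC(y)\le\cC(z)\le\sqrt b\,\cC(y).
\end{equation}

\begin{thm}\label{thm:contr}
Let $G$ be positive and $\theta=(\min g_{ij}/\max g_{ij})^2$. Then the
contraction ratio of $\cC$ is at most $(1-\theta)/2<1/2$.
\end{thm}

\begin{IEEEproof}
Take $a=\min_i z_i/y_i$ and $b=\max_i z_i/y_i$ in \eqref{order}.
Lemma~\ref{lem}, with $A=G^T$, $u=\cU(y)$ and $v=\cU(z)$, gives
$d_H(\cC(y),\cC(z))\le(1-\theta)\log\sqrt{b/a}=\frac{1-\theta}{2}\,d_H(y,z)$.
\end{IEEEproof}

For solvability we use instead the Thompson metric argument of
\cite[Section~3]{CPSV}. It needs only \eqref{order} and produces a fixed vector
directly, with no passage through rays.

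\begin{thm}\label{thm:exist}
If $G$ is positive, then \eqref{sys} has exactly one nonnegative solution. The
vectors $\varphi(0)$ and $\hat\varphi(N)$ are positive, and for every positive
$z$ and every $k\ge0$,
\[
\|\log\cC^k(z)-\log\hat\varphi(N)\|_\infty
\le2^{-k}\,\|\log z-\log\hat\varphi(N)\|_\infty .
\]
\end{thm}

\begin{IEEEproof}
Taking $b=1/a=\exp\|\log z-\log y\|_\infty$ in \eqref{order} shows that
$\log\circ\,\cC\circ\exp$ is $\frac12$-Lipschitz on
$(\R^n,\|\cdot\|_\infty)$. By Banach's fixed point theorem, $\cC$ has a unique
positive fixed point $\bar z$, and the iterates approach it at the stated rate.
Set
\begin{equation}\label{ends}
\varphi(N)=\sqrt{\nu_N/\bar z},\qquad\hat\varphi(0)=\cU(\bar z),
\end{equation}
and define the other values by \eqref{sysa} and \eqref{sysb}. Then \eqref{sysc}
holds by the definition of $\cU$, and \eqref{sysd} holds because
$\hat\varphi(N)=\cC(\bar z)=\bar z$.

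Conversely, in any nonnegative solution, $\hat\varphi(0)$ and $\varphi(N)$ are
nonzero by \eqref{sysc} and \eqref{sysd}. So $z:=\hat\varphi(N)$ and
$\varphi(0)$ are positive. The same two equations now read
$\varphi(N)=\sqrt{\nu_N/z}$ and $\hat\varphi(0)=\cU(z)$. Thus $z=\cC(z)$, so
$z=\bar z$ and the solution is the one just constructed.
\end{IEEEproof}

\section{The algorithm and some extensions}\label{sec:algo}
Theorems~\ref{thm:main} and~\ref{thm:exist} justify the procedure of
\cite{CGPT}:
\begin{enumerate}
\item[a.] Iterate $\cC$ from any positive vector to obtain its limit $\bar z$.
\item[b.] Compute $\varphi(N)$ from \eqref{ends} and the earlier $\varphi(t)$
from \eqref{sysa}.
\item[c.] Route the initial mass $\nu_0$ with the probabilities \eqref{pi}.
\end{enumerate}

The proofs also cover the weighted cost
$J_\eta(P)=\D(P\|\fM)+\eta\,\D(p_N\|\nu_N)$, $\eta>0$, considered in
\cite{CGPT}. Condition \eqref{sysd} is replaced by
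$\varphi(N,j)^{1+\eta}\hat\varphi(N,j)^\eta=\nu_N(j)^\eta$. Multiplying
\eqref{prod} by $p_N^*(x_N)^\eta$ gives
$P^*(x)p_N^*(x_N)^\eta=h(x_0)\fM(x)\nu_N(x_N)^\eta$, and the same substitution
yields
\[
J_\eta(P)=J_\eta(P^*)+\D(P\|P^*)+\eta\,\D(p_N\|p_N^*).
\]
In Section~\ref{sec:system}, each square root becomes the power
$s=\eta/(1+\eta)$. The Hilbert contraction ratio is then at most
$(1-\theta)s<s$, and $2^{-k}$ becomes $s^k$.

Positivity of $G$ can be dropped from the algorithm whenever some plan has
finite cost. Let $I$ be the support of $\nu_0$, and let $K$ be the set of $j$
such that $\nu_N(j)>0$ and $g_{ij}>0$ for some $i\in I$. Every path charged by
a plan of finite cost has $x_0\in I$, $g_{x_0x_N}>0$ and $\nu_N(x_N)>0$, and so
ends in $K$. Hence the $I\times K$ block of $G$ has no zero row, and by the
choice of $K$ it has no zero column. For the same reason, setting $\nu_N$ to
zero outside $K$ leaves $J$ unchanged. This may reduce the total mass of
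$\nu_N$, but our proofs never use that this mass is one.

The map $\cC$ built from the block preserves positive vectors and satisfies
\eqref{order}, so its iterates converge to a fixed point as before. Extend the
vectors \eqref{ends} by zero and propagate them by \eqref{sysa} and
\eqref{sysb}. This solves \eqref{sys} for the modified $\nu_N$, and
Theorem~\ref{thm:main} applies. The strict bound of Theorem~\ref{thm:contr},
however, may be lost. For $n\ge2$, positive marginals and $G$ the identity,
$\cC(z)_j=\nu_0(j)\sqrt{z_j/\nu_N(j)}$ has ratio exactly $1/2$. The
corresponding remark in \cite[Section~VI]{CGPT} should therefore be read with a
non-strict inequality.

\begin{ex}
Take $N=2$, $M(t)=\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$,
$\mu_0=(1,1)$, $\nu_0=(1,0)$ and $\nu_N=(\frac13,\frac23)$. The solution of
\eqref{sys} has $\hat\varphi(0)=(\frac38,0)$ and
$\varphi(2)=(\frac23,\frac43)$. The routes $111$, $121$ and $112$ receive
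probabilities $\frac14,\frac14,\frac12$, so $p_N^*=(\frac12,\frac12)$. On these
routes both sides of \eqref{key} take the values $\frac18,\frac18,\frac14$, and
the optimal cost is $\log\frac38$.
\end{ex}

\section{Final comments}
Identity \eqref{key} explains the square in the terminal condition
\eqref{sysd}. One factor $\varphi(N,\cdot)$ comes from the path distribution
and the other from its terminal marginal, one for each entropy in the cost.
Given this identity, the main theorem rests on $\log s\le s-1$ alone. The
companion results add only the arithmetic--geometric mean inequality and
Banach's theorem in $\R^n$. Birkhoff's theorem remains the better tool for
numerical rates: it gives the bound $\frac12\tanh^2(\Delta/4)$, implicit in
\cite{CGPT}, which is sharper than our $(1-\theta)/2$. None of the three
statements \cite[Theorems~1, 9 and~11]{CGPT} requires it.

\end{document}
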